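# When Is TCP/AQM a Convergent Primal-Dual Algorithm? A Dichotomy in the Delay-Free Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality model identifies the equilibria of TCP and queue management algorithms with the solutions of a utility maximization problem. We determine when the algorithms find these solutions. We use a fluid model without feedback delay, in which each link price is a smooth increasing function of backlog. The source law is smooth, decreasing in rate and price, and analytic in price, and prices and marginal utilities range over all positive values. We prove that rates converge on every network, for all gains, if and only if the source law is affine in price or the price is linear in backlog. For every other pair we construct a network with an attracting periodic orbit, although its optimum is locally stable. Consequently, when marking probabilities along a path are combined exactly, exponential marking is the only profile in this class with which Reno always converges. With any other, the mean throughput of a source can exceed its optimal rate by an arbitrary factor.

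## I. Introduction

In congestion control, sources adapt their rates to the prices on their paths, and links adapt their prices to the traffic they carry. Low [15] showed that, for a large class of such algorithms, every equilibrium solves the utility maximization problem of [11]. His theorem separates the two sides. TCP alone determines the utility function, and any active queue management (AQM) scheme that enforces complementary slackness supplies the Lagrange multipliers. He interprets each TCP/AQM pair as a primal-dual algorithm and leaves its dynamics aside. In this paper we ask how far the interpretation extends to convergence.

We remove the familiar causes of instability, feedback delay and queue averaging [10], [16]. Several convergence results are known without delay. They go back to [2], and include [14], [20] for primal-dual laws, [1] for prices proportional to queueing delay, and [19] for REM with static sources. The dynamic sources in these results react to price *affinely*. So do the Reno models of [15], but only after marking probabilities have been assumed small and added along the path. Vegas does not react affinely.

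Our main result is that, within the class described in Section II, one side of the loop may be nonlinear but both may not. If the sources are affine in price, or the prices are linear in backlog, then every network converges (Section III). Otherwise some network oscillates, although all its sources use one law and all its links use one profile, up to constant gains (Section IV). The optimum of that network is locally exponentially stable, so linearization does not reveal the oscillation.

The basic idea is that the two convergent cases have different Lyapunov functions, which weight frequencies differently. A nonlinear link and a nonlinear source both move energy between an oscillation and its harmonics, but at different exchange rates. A network that converts energy upward through one and downward through the other sustains its own oscillation. Such exchange rates are familiar from the Manley–Rowe relations for nonlinear reactances [17], and our construction borrows from that circuit picture. Converse passivity theorems [13] also produce destabilizing environments, but may choose among all passive systems, whereas we must build ours from the given protocol and a 0–1 routing matrix. Periodic orbits of gradient descent-ascent are known outside the convex-concave setting, e.g., [18]. Here the utility maximization problem is strictly concave.

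In Section V we apply the result to Reno and to a smoothed Vegas. It is noted in [3], [15] that the exponential marking function of REM can be replaced by another increasing function when the sources run Reno. This is true of equilibria. We show that it is false of guaranteed convergence. We conclude in Section VI with the limitations of these results.

## II. Model and main result

A network consists of finitely many links $l$ with capacities $c_l>0$, finitely many sources $s$, and a 0–1 routing matrix $R$ with no zero column. As in [15], rates $x$ and prices $p$ determine link loads $y=Rx$ and path prices $q=R^Tp$. The dynamics are

$$\dot x_s=\kappa_sF_s(x_s,q_s), \tag{1}$$

$$\dot r_l=\gamma_l\,[y_l-c_l]^+_{r_l},\qquad p_l=m_l(r_l). \tag{2}$$

Here $\kappa_s,\gamma_l>0$ are constant *gains*, and $[e]^+_r$ equals $e$ if $r>0$ and $\max\{e,0\}$ if $r=0$. Thus $r_l$ is the backlog at link $l$, measured in a unit chosen by the link. We call $F_s$ a *source law* and $m_l$ a *profile*. A trajectory is a locally Lipschitz solution with $x(0)>0$ and $r(0)\ge0$.

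Equation (2) models queueing delay, RED without averaging, and REM without its additional backlog term. The gain $\kappa_s$ scales increase and decrease together, so it affects neither the utility function nor TCP-friendliness in the sense of [15].

We use the following assumptions, where smooth means $C^\infty$.

A1: $F$ is smooth on $[0,\infty)^2$, with $\partial_xF<0$ and $\partial_qF<0$ on $(0,\infty)^2$.

A2: For each $x>0$ there is $f(x)>0$ with $F(x,f(x))=0$, and $f$ maps $(0,\infty)$ onto itself.

A3: $m$ is smooth on $[0,\infty)$, $m(0)=0$, $m'>0$ on $(0,\infty)$, and $m(r)\to\infty$ as $r\to\infty$.

A4: $m$ is smooth with $m'>0$ on an open interval $J\subseteq(0,\infty)$, and $m(J)=(0,\bar p)$ for some $0<\bar p\le\infty$.

Condition A4 is weaker than A3 and suffices for the construction. By A1 and A2, $f'<0$, so the utility function $U=\int f$ is strictly concave. The problem

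$$\max_{x\ge0}\ \sum_sU_s(x_s)\quad\text{subject to}\quad Rx\le c \tag{3}$$

has a unique solution $x^*$, and $x^*>0$. It is characterized by the existence of $p^*\ge0$ such that

$$f_s(x_s^*)=q_s^*,\qquad y_l^*\le c_l,\qquad p_l^*(y_l^*-c_l)=0. \tag{4}$$

Every equilibrium of (1)–(2) under A3 satisfies (4). This is Theorem 1 of [15] in our setting.

Call the pair $(F,m)$ *convergent* if $x(t)\to x^*$ along every trajectory of every network with $F_s=F$ and $m_l=m$, for all gains.

*Theorem 1:* Suppose A1–A3 hold and $F(x,\cdot)$ is real analytic on $(0,\infty)$ for each $x>0$. Then $(F,m)$ is convergent if and only if $F(x,\cdot)$ is affine for every $x>0$ or $m$ is linear.

**Proof.** Sufficiency is Theorem 2 below. For necessity, note that an analytic function that is not affine is not affine on any interval. Theorem 3 below therefore applies with $J=(0,\infty)$. ■

Table I summarizes the consequences, which are derived in Section V.

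| Source law | Convergent profiles among those satisfying A3 |
|---|---|
| Affine in price, with A1 and A2 | all |
| Reno-1 or Reno-2, exact marking probabilities | only exponential marking $1-\phi^{-r}$ |
| Smoothed Vegas | only prices proportional to backlog |

TABLE I. Convergence on all networks and for all gains in the model (1)–(2).

## III. Convergence

The next theorem allows different laws and profiles in one network. Its first case is essentially known [14], [20], and we include the proof for completeness. In the second case we combine the Krasovskii link term of [6] with a source term of the type used for population dynamics in [8], [9].

*Theorem 2:* Suppose all $F_s$ satisfy A1 and A2, and all $m_l$ satisfy A3. Then $x(t)\to x^*$ along every trajectory if either

1. every $F_s$ is affine in $q$, or
2. every $m_l$ is linear.

**Proof.** Absorb $\kappa_s$ into $F_s$. We use two bounds. First, $\dot x_s\le F_s(0,0)$. Second, if $q_s\le Q$ at all times, then

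$$x_s(t)\ge\min\{x_s(0),f_s^{-1}(Q)\}>0. \tag{5}$$

*Case 1.* Write $F_s=\lambda_s(x)(f_s(x)-q)$ with $\lambda_s>0$. Let $m_l(r_l^*)=p_l^*$ and

$$V=\sum_s\int_{x_s^*}^{x_s}\frac{u-x_s^*}{\lambda_s(u)}\,du+\sum_l\frac1{\gamma_l}\int_{r_l^*}^{r_l}(m_l(u)-p_l^*)\,du .$$

By (4) and $m_l(0)=0$,

$$(p_l-p_l^*)[y_l-c_l]^+_{r_l}\le(p_l-p_l^*)(y_l-c_l)\le(p_l-p_l^*)(y_l-y_l^*).$$

Since $(p-p^*)^T(y-y^*)=(q-q^*)^T(x-x^*)$, we obtain

$$\dot V\le\sum_s(x_s-x_s^*)(f_s(x_s)-f_s(x_s^*))\le0. \tag{6}$$

Hence $r$ is bounded and (5) applies. If $s$ uses $l$ and $t\ge1$, then $r_l(t)\ge\gamma_l(x_s(t)-F_s(0,0)-c_l)$, so $x$ is bounded too. The sum in (6) is therefore integrable and uniformly continuous in $t$. It tends to zero, and so $x\to x^*$.

*Case 2.* Absorb the slope of $m_l$ into $\gamma_l$, so that $p_l=r_l$. Let $e_l=y_l-c_l$ and define

$$S_s(x,q)=\int_q^{f_s(x)}F_s(x,u)\,du,\qquad W_s(x,q)=-F_s(x,q)\int_q^{f_s(x)}\partial_xF_s(x,u)\,du .$$

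Both are nonnegative and vanish only when $q=f_s(x)$. Along a trajectory, $\dot S_s=-\dot x_s\dot q_s-W_s$. Let

$$V=\sum_sS_s+\sum_l\frac{\gamma_l}2\big([e_l]^+_{p_l}\big)^2 .$$

We claim that the $l$th link term increases over $[0,T]$ by at most $\int_0^T\dot p_l\dot e_l\,dt$. Drop the index and write $[e]^+_p=\max\{e,0\}+e\mathbf 1_O$, where $O=\{t:p>0,\ e<0\}$. The function $\frac12\max\{e,0\}^2$ has derivative $\max\{e,0\}\dot e$. On a component $(t_1,t_2)$ of $O\cap(0,T)$ the price decreases, so $p(t_1)>0$. Hence $e(t_1)=0$ unless $t_1=0\in O$. Summing over components gives

$$\int_0^T e\dot e\,\mathbf 1_O\,dt\ \ge\ \tfrac12e^2\mathbf 1_O\Big|_0^T ,$$

which proves the claim. Since $\dot p^T\dot e=\dot q^T\dot x$, it follows that

$$V(T)+\int_0^T\sum_sW_s\,dt\le V(0). \tag{7}$$

By (7), the loads and hence the rates are bounded above. Choose $x_0>0$ so small that a link whose sources all have rates below $x_0$ is underloaded. For $x\ge x_0$ and $q\ge f_s(x_0)$,

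$$S_s(x,q)\ge\int_{f_s(x_0)}^q|F_s(x_0,u)|\,du ,$$

and the right side tends to infinity with $q$. So there is $Q$ such that $p_l\ge Q$ forces all rates at $l$ below $x_0$, and then $\dot p_l<0$. Thus $p$ is bounded and (5) applies. Uniform continuity and (7) now give $W_s\to0$. Hence $q_s-f_s(x_s)\to0$ and $\dot x\to0$.

Let $(\tilde x,\tilde p)$ be a limit of the trajectory along $t_n\to\infty$, and let $\tilde y=R\tilde x$. For each fixed $\tau$, $y(t)\to\tilde y$ uniformly on $[t_n-\tau,t_n]$. If $\tilde y_l>c_l$, or if $\tilde y_l<c_l$ and $\tilde p_l>0$, then $p_l$ changes over this interval by $\gamma_l\tau|\tilde y_l-c_l|+o(1)$. For large $\tau$ this contradicts boundedness. Hence $(\tilde x,\tilde p)$ satisfies (4) and $\tilde x=x^*$. ■

## IV. Oscillation

An *attracting cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie strictly inside the unit circle. It attracts an open set of initial states.

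*Theorem 3:* Suppose A1, A2 and A4 hold. Suppose that $F(x,\cdot)$ is not affine on $(0,2f(x))$ for some $x>0$, and that $m$ is not affine on $J$. Fix $x^\circ>0$, $\theta\in(0,1)$ and $\eta>0$. Then there is a network with $F_s=F$ and $m_l=m$, and a choice of gains, such that:

1. There is a locally exponentially stable equilibrium, and its rates solve (3).
2. There is an attracting cycle, of some period $T$.
3. Some source has optimal rate $x^\circ$, and its rate on the cycle satisfies
$$\Big|x_s(t)-f^{-1}\Big(f(x^\circ)\big(1+\theta\cos(2\pi t/T)\big)\Big)\Big|<\eta\quad\text{for all }t.$$

We first show that ordinary networks can imitate networks with real routing coefficients and ideal linear elements. We then build an oscillator from these elements. Throughout, $\langle\cdot\rangle$ denotes the average over $\varphi\in[0,2\pi]$.

### *A. Perturbation tools*

We use three classical facts about smooth systems. In each, the perturbed periodic solution and its period converge to the unperturbed ones.

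P1: An attracting cycle persists under perturbations of the vector field that are sufficiently $C^1$-small near the cycle.

P2 [7]: Consider $\dot u=\Phi(u,v)$, $\delta\dot v=\Psi(u,v)$. Let $v_0(u)$ be a smooth solution of $\Psi=0$. Suppose $\dot u=\Phi(u,v_0(u))$ has an attracting cycle, at every point of which $\partial_v\Psi(u,v_0(u))$ is Hurwitz. Then, for small $\delta>0$, the full system has an attracting cycle near $(u(t),v_0(u(t)))$. The same holds for equilibria with Hurwitz Jacobian in place of attracting cycles.

P3 [12, Theorem 10.4]: Consider $du/d\varphi=\varepsilon\Phi(u,\varphi,\varepsilon)$, with $\Phi$ $2\pi$-periodic in $\varphi$. Suppose $\langle\Phi(\cdot,\varphi,0)\rangle$ has a zero with Hurwitz Jacobian. Then, for small $\varepsilon>0$, there is an exponentially stable $2\pi$-periodic solution within $O(\varepsilon)$ of that zero.

*Lemma 4:* If $D_1,\dots,D_4$ are positive diagonal matrices and $Y$ has full row rank, then
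$$\begin{pmatrix}-D_1&-D_2Y^TD_3\\ D_4Y&0\end{pmatrix}$$
is Hurwitz.

**Proof.** Along a solution $(\zeta,\rho)$ of the associated linear system, $\zeta^TD_2^{-1}\zeta+\rho^TD_3D_4^{-1}\rho$ has derivative $-2\zeta^TD_2^{-1}D_1\zeta$. If $\zeta\equiv0$, then $Y^TD_3\rho=0$, so $\rho=0$. LaSalle's principle completes the proof. ■

### *B. Weighted networks*

A *weighted network* has a real matrix $R$, source weights $n_s>0$, gains, and a base point $(x^*,r^*)$. Write $\Delta p_l=m_l(r_l)-m_l(r_l^*)$ and $\Delta q=R^T\Delta p$. Its equations are

$$\dot x_s=\kappa_sF\big(x_s,f(x_s^*)+\Delta q_s\big),\qquad \dot r_l=\gamma_l\sum_sR_{ls}n_s(x_s-x_s^*). \tag{8}$$

For now all profiles equal $m$. We consider (8) on the open set where both arguments of $F$ are positive and every $r_l\in J$. The base point lies in this set and is an equilibrium. An *ordinary* network is one of the form (1)–(2). For such a network, a base point means an equilibrium with every $r_l^*\in J$.

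A *design* is a network whose matrix has full row rank, together with a base point, an attracting cycle, and a tagged source with law $F$. We say that a design can be *imitated* in a class of networks if that class contains designs whose tagged source has the same base rate, and whose tagged rate on the cycle is arbitrarily close to the original one, uniformly as a function of $t/T$.

*Lemma 5:* Every weighted design can be imitated by ordinary networks with law $F$ and profile $m$.

**Proof.** By P1 we may take $R$ and the weights to be rational. Multiplying all weights by a constant, and dividing all link gains by it, makes the weights integers. Let $\Lambda$ be a positive integer such that $\Lambda R$ is integral. Let $K\ge\max|R_{ls}|$ be a large integer and put $N=K\Lambda$.

*Routes.* Keep the original links. Add the following auxiliary links, each with its own group of auxiliary sources.

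- For each original link $l$, add $N+1$ *minus links*. The group of a minus link uses $l$ and the other $N$ minus links of $l$.
- For each minus link, add a *plus link*. Its group uses these two links.
- For each original source $s$, add $K$ *terminal links*. The group of a terminal link uses that link and, for each $l$, $\Lambda|R_{ls}|$ links associated with $l$. These are minus links if $R_{ls}>0$ and plus links if $R_{ls}<0$.

Replace $s$ by a *main group* of $n_s$ sources with gain $\kappa_s$, each using exactly the $K$ terminal links of $s$.

Order the rows as original and auxiliary links, and the columns as main and auxiliary groups. The incidence matrix then has the form
$$\begin{pmatrix}0&X\\ Z&Y\end{pmatrix}.$$
The matrix $Y$ is square and block triangular. Its diagonal blocks are identity matrices and matrices $\mathbf 1\mathbf 1^T-I$ of order $N+1$. Hence it is invertible.

Let $w$ denote the auxiliary prices. The solution of $X^T\Delta p+Y^T\Delta w=0$ is

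$$\Delta w=\begin{cases}-\Delta p_l/N&\text{on the minus links of }l,\\ \Delta p_l/N&\text{on the plus links of }l,\\ (R^T\Delta p)_s/K&\text{on the terminal links of }s.\end{cases} \tag{9}$$

Thus $Z^T\Delta w=R^T\Delta p$, that is,

$$R=-XY^{-1}Z. \tag{10}$$

In particular, the new routing matrix has full row rank.

*Base point.* Give all minus and plus links one fixed base price in $(0,\bar p)$. Give the terminal links of $s$ the base price $f(x_s^*)/K$. Call this price vector $w^*$. For large $K$, all entries of $w^*$ lie in $(0,\bar p)$, and so do those of $w^*+\Delta w$ along the given cycle.

Let each auxiliary group have $\nu$ sources. Their base rates $\hat x$ are defined componentwise by $f(\hat x)=X^Tp^*+Y^Tw^*$, which is possible by A2. Set each capacity equal to its base load, which is positive.

*Dynamics.* Give all auxiliary sources and links the gain $1/\delta$. First consider the invariant subspace on which rates are equal within each group. Write the auxiliary rates as $\hat x+\zeta/\nu$ and the auxiliary link states as $\rho$. Let $\ell_s=n_s(x_s-x_s^*)$. With $F$ and $m$ acting componentwise,

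$$\dot x=\kappa F(x,Z^Tm(\rho)),\qquad \dot r=\gamma X\zeta,$$
$$\delta\dot\zeta=\nu F\big(\hat x+\zeta/\nu,\ X^Tp+Y^Tm(\rho)\big),\qquad \delta\dot\rho=Y\zeta+Z\ell .$$

The right sides of the last two equations vanish at

$$\zeta=-Y^{-1}Z\ell,\qquad m(\rho)=Y^{-T}\big(f(\hat x+\zeta/\nu)-X^Tp\big).$$

As $\nu\to\infty$, the last expression tends to $w^*+\Delta w$, in $C^1$ near the cycle. So it defines $\rho$ for large $\nu$, and by (10) the reduced system tends to (8). Fix $\nu$ so large that the reduced system has an attracting cycle, by P1. The Jacobian of the fast equations is Hurwitz by Lemma 4. Hence P2 gives an attracting cycle in the invariant subspace for small $\delta$.

Finally, the linearized difference between two rates in one group obeys a scalar equation whose coefficient is a positive gain times $\partial_xF<0$. The remaining Floquet multipliers therefore lie in $(0,1)$. ■

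### *C. Ideal elements*

Let $g$ be the inverse of $m|_J$. An *ideal network* is a weighted network that may also contain:

- *linear sources*, with $\dot x_s=-\kappa_s(d_sx_s+\Delta q_s)$, $d_s\ge0$, and $x_s^*=0$;
- *static sources*, with $x_s=-\Delta q_s$ and $x_s^*=0$;
- *linear links*, with $p_l=r_l$ and $r_l^*=0$;
- *$\beta$-links*, whose profile $m_\beta$ is the inverse of $p\mapsto g(p)+\beta p$, where $\beta>0$.

The variables of the first three types may have either sign.

*Lemma 6:* Every ideal design can be imitated by ordinary networks with law $F$ and profile $m$.

**Proof.** We eliminate the new elements in four steps and then apply Lemma 5. Each step preserves full row rank and the base rate of the tagged source.

*Step 1.* Consider a $\beta$-link with equation $\dot r=\gamma e$ and base price $p_0$. Replace it by a link with profile $m$, state $\rho$, and the same row, gain and base price. Add a linear link with price $P$ and gain $\gamma/\beta$. Add a static source of weight $1/\delta$, with coefficient $1$ on the first link and $-1$ on the second. The variable $r=\rho+\beta(p_0+P)$ then satisfies $\dot r=\gamma e$, and

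$$\delta\dot P=\frac\gamma\beta\Big(m\big(r-\beta(p_0+P)\big)-p_0-P\Big).$$

The right side has negative derivative in $P$. It vanishes when $p_0+P=m(\rho)=m_\beta(r)$. Apply P2.

*Step 2.* Replace each static source by the linear source $\delta\dot x=-x-\Delta q$, and apply P2. Then use P1 to make every $d_s$ positive.

*Step 3.* Consider a linear source with parameters $\kappa,d$. Fix $\hat x>0$, and let $-a_1$ and $-a_2$ be the values of $\partial_xF$ and $\partial_qF$ at $(\hat x,f(\hat x))$. Put $\omega=da_2/a_1$. Replace the source by one with law $F$, base rate $\hat x$ and gain $\kappa\omega/a_2$. Multiply its column by $\delta$ and divide its weight by $\delta^2\omega$. Write its rate as $\hat x+\delta\omega x$. Its contribution to the link equations is unchanged. In terms of the old $\Delta q$,

$$\dot x=\frac{\kappa}{a_2\delta}F\big(\hat x+\delta\omega x,\ f(\hat x)+\delta\Delta q\big).$$

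As $\delta\to0$ this tends to $-\kappa(dx+\Delta q)$, in $C^1$ on compact sets. Apply P1.

*Step 4.* Replace a linear link by one with profile $m$ and any base state $\hat r\in J$. Divide its row by $\delta m'(\hat r)$ and multiply its gain by $\delta^2m'(\hat r)$. Write its state as $\hat r+\delta P$. Then $P$ obeys the old link equation, and in the source equations $P$ is replaced by
$$\frac{m(\hat r+\delta P)-m(\hat r)}{\delta m'(\hat r)} .$$
This tends to $P$ in $C^1$ on compact sets. Apply P1. ■

### *D. A common harmonic*

We next show that a source and a link, when driven by sinusoids, can be made to generate the same harmonic.

*Lemma 7:* Suppose $F(x,\cdot)$ is not affine on $(0,2f(x))$. Then there are $q_0>b_0>0$ and an integer $k\ge2$ such that

$$\langle F(x,q_0+b_0\cos\varphi)\rangle=0,\qquad \langle F(x,q_0+b_0\cos\varphi)\cos k\varphi\rangle\ne0.$$

**Proof.** Fix $q_-\in(0,f(x))$. The mean of $F(x,q_-+b+b\cos\varphi)$ is positive at $b=0$ and negative for large $b$, so it vanishes at some $b>0$. Suppose this even function of $\varphi$ has no harmonic of order $k\ge2$. Then $F(x,\cdot)$ is affine on $[q_-,q_-+2b]$ and vanishes at the midpoint. The interval is therefore $[q_-,2f(x)-q_-]$. By hypothesis, this cannot happen for every $q_-$. ■

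Since $m$ is not affine on $J$, we can fix $p_0$ with $g''(p_0)\ne0$. For small $b$, define $z(b)$ and $\alpha(b)$ by

$$\langle m_\beta(z(b)+b\cos\varphi)\rangle=p_0,\qquad \alpha(b)=\langle m_\beta(z(b)+b\cos\varphi)\cos k\varphi\rangle .$$

Both are smooth by the implicit function theorem, and $z$ is even.

*Lemma 8:* For every $k\ge2$ there are $\beta>0$ and small $b_3,b_4>0$ such that the vectors $(\alpha(b_j),\,b_j\alpha'(b_j))$, $j=3,4$, are linearly independent.

**Proof.** Let $E_n$ be the $n$th derivative of $m_\beta$ at $z(0)$. Then $z(b)=z(0)-b^2E_2/(4E_1)+O(b^4)$. The average $\langle\cos^n\varphi\cos k\varphi\rangle$ vanishes unless $n-k$ is even and nonnegative. It equals $2^{-k}$ for $n=k$, and $(k+2)2^{-k-2}$ for $n=k+2$. Taylor expansion gives

$$2^kk!\,\alpha(b)=E_kb^k+\frac14\left(\frac{E_{k+2}}{k+1}-\frac{E_{k+1}E_2}{E_1}\right)b^{k+2}+O(b^{k+4}). \tag{11}$$

Put $\tau=1/(g'(p)+\beta)$. Then $d/dr=\tau\,d/dp$ and $d\tau/dp=-g''\tau^2$. By induction, for $n\ge2$, $E_n$ is a polynomial in $\tau$ of degree $2n-1$. Its coefficients do not depend on $\beta$, and the leading one is $(2n-3)!!\,(-g''(p_0))^{n-1}$. Since $E_1=\tau$, the expression in parentheses in (11) is a polynomial of degree $2k+3$ with leading coefficient

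$$(2k-1)!!\,\frac{k}{k+1}\,(-g''(p_0))^{k+1}\ne0 .$$

So both displayed coefficients in (11) are nonzero for all but finitely many $\beta$. For such a $\beta$, the ratio $b\alpha'(b)/\alpha(b)$ equals $k+Cb^2+o(b^2)$ with $C\ne0$. Choose $b_3$ and $b_4$ at which it takes different values. ■

### *E. The oscillator*

**Proof of Theorem 3.** Take $q_0,b_0,k$ from Lemma 7, and $\beta,b_3,b_4$ from Lemma 8. We will choose real numbers $\sigma_3,\sigma_4$, and then positive numbers $d$, $\mu$ and $\varepsilon$, in this order. Set $\sigma_0=1$.

*The ideal network.* Links 1 and 2 are linear with gain 1. They carry three sources:

- a linear source with coefficients $(1,0)$, weight 1, and law $\dot\xi_1=-\Delta q$;
- a linear source with coefficients $(0,1)$, weight 1, and law $\dot\xi_2=-2\varepsilon d\,\xi_2-k^2\Delta q$;
- a source with law $F$, rate $z_0$, coefficients $(b_0,1)$, weight $1/\mu$, gain $\varepsilon\mu$, and base rate $z_0^*=f^{-1}(q_0)$.

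Links $j=3,4$ are $\beta$-links with base price $p_0$ and gain $1/\varepsilon$. On the three sources above, row $j$ equals $\varepsilon b_j$ times row 1 plus $\varepsilon\sigma_j$ times row 2. Link $j$ also carries a static source of its own, with coefficient 1 and weight $\varepsilon^2\mu$. The columns of the linear and static sources form an invertible triangular matrix, so the row rank is full.

For $j\in\{0,3,4\}$ let $\psi_j=b_jp_1+\sigma_jp_2$. For $j=3,4$ let $z_j=r_j-\psi_j$. Define

$$h_0=F(z_0,q_0+\psi_0),\qquad h_j=p_0-m_\beta(z_j+\psi_j),\quad j=3,4 .$$

Each $h_j$ is a function of $(z_j,\psi_j)$ with negative derivative in $z_j$. The linear links satisfy

$$\dot p_1=\xi_1+b_0(z_0-z_0^*)/\mu,\qquad \dot p_2=\xi_2+(z_0-z_0^*)/\mu .$$

Using $\dot p_1,\dot p_2$ as coordinates in place of $\xi_1,\xi_2$, the network equations become

$$\ddot p_1+p_1=\varepsilon G_1,\qquad \ddot p_2+k^2p_2=\varepsilon G_2,\qquad \dot z_j=\varepsilon\mu h_j ,$$

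up to smooth terms of order $\varepsilon^2$, where

$$G_1=b_0h_0+b_3h_3+b_4h_4,$$
$$G_2=h_0+k^2(\sigma_3h_3+\sigma_4h_4)-2d\,\dot p_2+2d(z_0-z_0^*)/\mu . \tag{12}$$

In (12) the factor $k^2$ multiplies the link nonlinearities but not the source nonlinearity. This is the difference in exchange rates mentioned in Section I.

*Averaging.* Introduce $(a,\varphi,u,v)$ by

$$p_1=a\cos\varphi,\qquad \dot p_1=-a\sin\varphi,$$
$$p_2=u\cos k\varphi+v\sin k\varphi,\qquad \dot p_2=k(v\cos k\varphi-u\sin k\varphi).$$

We work near $(a,u,v)=(1,0,0)$. There $\dot\varphi=1-\varepsilon G_1\cos\varphi/a+O(\varepsilon^2)$, so $\varphi$ can serve as time, and the system takes the form required by P3. With $\Omega=\langle G_1\cos\varphi\rangle/a$, the averaged system is

$$\begin{aligned}a'&=-\langle G_1\sin\varphi\rangle, & u'&=k\Omega v-\tfrac1k\langle G_2\sin k\varphi\rangle,\\ z_j'&=\mu\langle h_j\rangle, & v'&=-k\Omega u+\tfrac1k\langle G_2\cos k\varphi\rangle .\end{aligned} \tag{13}$$

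The last term of (12) contributes nothing to (13). The term $-2d\dot p_2$ contributes $-du$ to $u'$ and $-dv$ to $v'$. Thus $d$ appears only in these two terms, and $\mu$ only as the factor in $z_j'$.

*An equilibrium of (13).* For $u=v=0$ and $a$ near 1, let $z_j(a)$ solve $\langle h_j\rangle=0$. Let $H_j(a)=\langle h_j\cos k\varphi\rangle$ at this solution. By Lemma 7, $z_0(a)$ exists and $H_0(1)\ne0$. For $j=3,4$ we have $H_j(a)=-\alpha(ab_j)$. Put

$$A(a)=H_0(a)+k^2\big(\sigma_3H_3(a)+\sigma_4H_4(a)\big),\qquad B=(1-k^{-2})H_0(1)\ne0 .$$

By Lemma 8 we can choose $\sigma_3,\sigma_4$ so that

$$A(1)=0,\qquad \frac{dA}{da}(1)=B. \tag{14}$$

The first of these conditions implies

$$\sum_j\sigma_jH_j(1)=B. \tag{15}$$

When $v=0$, every $h_j$ is even in $\varphi$, so $a'=0$ and $u'=-du$. When also $u=0$ and $z_j=z_j(a)$, we have $v'=A(a)/k$. Hence $a=1$, $u=v=0$, $z_j=z_j(1)$ is an equilibrium of (13).

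*Its stability.* The equations $\langle h_j\rangle=0$ have a negative diagonal Jacobian in $z$. Solve them for $z$ as a function of $(a,u,v)$, and substitute in the other three equations. By P2, it suffices to show that this reduced system has a Hurwitz Jacobian, and then to take $\mu$ large.

The substitution $\varphi\to-\varphi$ shows that $z$ and $v'+dv$ are even functions of $v$. At the equilibrium, $dh_j/d\varphi=-b_j\sin\varphi\;\partial_\psi h_j$. Integration by parts and (15) give

$$\frac{\partial a'}{\partial v}=-\sum_jb_j\sigma_j\langle\partial_\psi h_j\,\sin\varphi\sin k\varphi\rangle=\sum_j\sigma_j\Big\langle\frac{dh_j}{d\varphi}\sin k\varphi\Big\rangle=-kB .$$

Together with (14), this shows that the Jacobian in $(a,u,v)$ is

$$\begin{pmatrix}0&0&-kB\\ 0&-d&\chi_1\\ B/k&\chi_2&-d\end{pmatrix},$$

where $\chi_1,\chi_2$ do not depend on $d$ or $\mu$. Its characteristic polynomial is

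$$\lambda^3+2d\lambda^2+(d^2-\chi_1\chi_2+B^2)\lambda+B^2d .$$

Since $B\ne0$, the Routh–Hurwitz conditions hold whenever $d>0$ and $d^2>\chi_1\chi_2$. Fix such a $d$, and then a large $\mu$. By P3, for small $\varepsilon$ the ideal network has an attracting cycle on which $p_1(t)=\cos(2\pi t/T)+O(\varepsilon)$.

*The tagged source.* Add a source with law $F$, base rate $x^\circ$, weight $n$ and gain $1/\delta$. Its only nonzero coefficient is $\theta f(x^\circ)$, on link 1. For frozen $p_1$, its rate has the exponentially stable rest point $f^{-1}(f(x^\circ)(1+\theta p_1))$. This point is defined near the cycle if $\varepsilon$ is small. Choose $n$ small, so that by P1 the cycle persists with the source held at its rest point. Then choose $\delta$ small and apply P2.

We now have an ideal design that satisfies the inequality in claim 3 with $\eta/2$. Lemma 6 turns it into an ordinary design that satisfies it with $\eta$. The base point of that design satisfies (4), so its rates are optimal, and the tagged rate there is $x^\circ$. Its routing matrix has full row rank, so the base point is locally exponentially stable by Lemma 4. ■

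## V. Reno and Vegas

### *A. Reno with exact marking probabilities*

Suppose link $l$ marks packets independently with probability $M_l(r_l)$. Define its price by the profile

$$m_l=-\log(1-M_l). \tag{16}$$

A packet of source $s$ then arrives unmarked with probability exactly $e^{-q_s}$. A whole window of $x_sD_s$ packets arrives unmarked with probability $e^{-q_sx_sD_s}$. Here $D_s$ is the round trip time, which is constant as in [15].

Reno-1 reduces its window at every mark, and Reno-2 at most once per round trip. If the derivations in [15, Section III] are carried out without linearizing these probabilities, they give

$$\text{Reno-1:}\quad F=\frac{e^{-q}}{D^2}-\frac23\,x^2(1-e^{-q}),\qquad f(x)=\log\Big(1+\frac3{2x^2D^2}\Big),$$

$$\text{Reno-2:}\quad F=\frac{e^{-qxD}}{D^2}-\frac{2x}{3D}(1-e^{-qxD}),\qquad f(x)=\frac1{xD}\log\Big(1+\frac3{2xD}\Big).$$

Both laws satisfy A1 and A2. Both are analytic and strictly convex in $q$. Optimal rates below refer to the utility functions $\int f$ of these exact laws.

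*Theorem 9:* Consider the model (1)–(2) with the above laws.

1. If $M_l(r)=1-\phi_l^{-r}$ with $\phi_l>1$ at every link, then $x(t)\to x^*$ on every network. This holds for any mixture of Reno-1 and Reno-2 sources, round trip times and gains.
2. Let $M$ be smooth, with $M(0)=0$, $M'>0$ on $(0,\infty)$ and $M(\infty)=1$, but not of the form $1-\phi^{-r}$. Alternatively, let $M$ rise linearly from zero on some interval, as RED and linear marking do. Fix either version of Reno and any $C>1$. Then there are a network and gains, with $M$ at every link, that have an attracting cycle. From every state in its basin, the long-run mean rate of some source exceeds $C$ times its optimal rate.
3. In claim 2 one may require either that all $D_s$ are equal or that all $\kappa_s=1$.

**Proof.** The profile (16) is linear exactly when marking is exponential. So claim 1 follows from Theorem 2.

In claim 2, the profile satisfies A4 and is not affine on $J$. Here $J$ is $(0,\infty)$ in the first alternative, and the interval of linear rise in the second. Apply Theorem 3 with $D=1$. For both versions of Reno, $f^{-1}(q)\sim\sqrt{3/(2q)}$ as $q\to0$. Since $(1+\cos\varphi)^{-1/2}$ is not integrable, Fatou's lemma gives

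$$\big\langle f^{-1}\big(f(x^\circ)(1+\theta\cos\varphi)\big)\big\rangle\to\infty\quad\text{as }\theta\to1 .$$

Choose $\theta$ close to 1 and $\eta$ small. Trajectories attracted to the cycle have the same long-run means as the cycle. This proves claim 2 with equal round trip times.

To obtain unit source gains, first make the $\kappa_s$ rational, by P1. Choose a positive integer $\Lambda$ such that every $\Lambda/\kappa_s$ is an integer. Replace source $s$ by $\Lambda/\kappa_s$ sources with gain 1 and round trip time $1/\kappa_s$. Their windows obey the old equation for $x_s$, and when these windows are equal their total rate is $\Lambda x_s$. Multiply all capacities by $\Lambda$ and divide all link gains by $\Lambda$. The equilibrium and the cycle carry over, with the same ratio of mean rate to optimal rate. Differences within a group decay as in Lemma 5. ■

### *B. Vegas*

The Vegas model of [15] moves the rate according to the sign of $1-xq/\alpha$, where $\alpha$ is the target number of queued packets. Following [5], replace the sign by an arctangent:

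$$F(x,q)=\arctan\big(K(1-xq/\alpha)\big),\qquad K>0 .$$

This law has utility function $\alpha\log x$ and satisfies the hypotheses of Theorem 1. It is not affine in $q$. Hence it converges on every network when the price is queueing delay. For each nonlinear profile satisfying A3, it oscillates on some network.

**Remarks:**

1. Uniformly reducing the gains does not remove the oscillation, since it only rescales time. The iterations of [15] are in discrete time, and multiplying their increments by a common small factor gives Euler's method for the differential equations. An attracting cycle then persists as an attracting invariant closed curve [4].
2. The small-probability version of Reno-2 in [15] satisfies A1 and A2 and is affine in price. It converges with every profile satisfying A3. The approximation thus removes the nonlinearity responsible for Theorem 9.
3. For RED and REM with their second state variable, convergence for all gains already fails for one source on one link. Let $a=-\kappa\,\partial_xF$ and $K=-\kappa\gamma m'\,\partial_qF$ at equilibrium. Queue averaging at rate $\omega$ gives the characteristic polynomial $\lambda(\lambda+a)(\lambda+\omega)+K\omega$, which is unstable for large $K$. REM with backlog weight $\omega$ and a positive target gives $\lambda^2(\lambda+a)+K(\lambda+\omega)$, which is unstable when $a<\omega$. This is why we study the link law (2).

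## VI. Conclusions

In equilibrium, the duality model allows TCP and AQM to be chosen independently. We have found the extent to which this freedom survives in the delay-free dynamics (1)–(2). Under the assumptions of Theorem 1, a source law that is affine in price works with every profile, and a linear profile works with every source law. No other pair works on all networks for all gains. For Reno with exact marking probabilities this singles out exponential marking, even though Reno never decodes the price. For the other marking functions in Theorem 9, the optimum need not predict mean throughput within any constant factor.

These are worst-case results. Our networks use widely separated gains, and we have not bounded their size. They exclude a general convergence theorem, but they do not show that this oscillation occurs at typical Internet parameters. We have ignored feedback delay and the dependence of round trip times on backlog. Without analyticity, Theorems 2 and 3 leave open the laws that are affine for $q<2f(x)$ but not for larger prices. It would be useful to know which bounds on gains or path lengths restore convergence for RED and linear marking.
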